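# Federated and differentially private sketching without a trusted aggregator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated statistics are often computed by securely aggregating a small sketch and handing it to a trusted party, which decodes it and adds noise. We show that this party can always be removed. Every $s$-bit linear sketch, even an adaptive one, yields a one-round protocol that uses only secure aggregation and is differentially private (DP) against a server colluding with half of the clients. The protocol inherits the accuracy guarantee of the sketch, up to padding the data with $2^{O(s)}\mathrm{poly}(\log(1/\delta)/\varepsilon)$ records, whatever the size of the domain or the population. We prove that the exponential dependence on $s$ is necessary, while the dependence on the Fourier spectral norm of the statistic is only polynomial. A parallel theorem covers all randomized two-party protocols. As an application, we estimate the KL divergence to a public reference, in either direction, with relative error, pure DP and polylogarithmic communication.

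## I. Introduction

A service whose users keep their data on their own devices still needs to monitor that data, for example to notice that it has drifted from the distribution on which a model was trained. Secure aggregation [2] lets a server learn the sum of the clients' messages and nothing else. If the statistic of interest is a sum, the clients can add shares of noise and obtain differential privacy without trusting the server.

Measures of drift are not sums. Sending a full noisy histogram is too expensive on a large domain, so the clients send a short sketch, to which a nonlinear decoder is applied. Noise added before decoding may ruin the estimate, and noise added afterwards requires someone to see the exact sketch. Biswas, Cormode, Maple and Scott [1] meet this difficulty when estimating the Kullback–Leibler (KL) divergence between a public reference and a private population. Their protocol, FedPriKL, assigns the decoding to a trusted aggregator. They leave its removal, and the treatment of other divergences, as future work.

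In this paper we study the general question behind theirs: if a statistic can be estimated from a short aggregated sketch, what does it cost to do so privately with no trusted party? We show that the cost is controlled by the size of the sketch alone. No assumption is needed on the decoder or on the sensitivity of the sketch.

Our contributions are the following.

- We give a one-round protocol, FedPhase, that privately estimates any function of the pooled histogram at a cost polynomial in its spectral norm (Theorems IV.2 and IV.3).
- We deduce that every $s$-bit sketch can be made private at the cost of $2^{O(s)}$ dummy records (Theorem IV.4). For two data holders, a similar statement holds for every randomized protocol, linear or not (Theorem IV.5).
- We prove that a loss of $2^{\Omega(s)}$ is unavoidable, even with unlimited interaction and communication (Theorem V.1).
- We estimate the KL divergence within a factor $1\pm\gamma$, plus a polylogarithmic multiple of a bound on the effect of one record. One direction takes one round. The direction studied in [1] takes two, and the second round is necessary (Theorems VI.1 and VI.2).

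## II. Related Work

Blocki et al. [4] and Tětek [5] convert approximation algorithms into private ones by perturbing the output. Whoever runs the algorithm must therefore be trusted.

Sketches that are themselves safe to publish have been designed for particular statistics: distinct counts [6], [8], Euclidean distance [7], and frequencies and quantiles [9], [10]. The closest to ours is that of Pagh and Stausholm [8], who apply randomized response to parity sketches and estimate weighted distinct counts with relative error and logarithmic additive error. Their analysis uses the fact that a record affects few bits of their sketch. We show that an analogous property can be imposed on every sketch. Aggregation does have limits, as Asi et al. [11] show for private selection.

The closest general result is due to McGregor et al. [12]. They turn a *deterministic* two-party protocol with $s$ bits and $r$ rounds, approximating a function of sensitivity one, into an $\varepsilon$-DP protocol with additional expected error $O(sr/\varepsilon)$. This excludes sampling and hashing. Our results show that for *randomized* protocols the additional error is $2^{\Theta(s)}$ in the worst case, up to a logarithmic factor in the input size. Our lower bound builds on their connection between private transcripts and the inner-product extractor [13].

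Guha, Indyk and McGregor [17] show that the KL divergence between two unknown distributions has no small multiplicative sketch, which is why [1] fixes one of them. With $T$ batches and Laplace smoothing, the privacy noise of FedPriKL has standard deviation $\Omega(1/(\varepsilon\sqrt T))$, however small the divergence is.

We borrow several tools. These are the sampling of characters according to their Fourier weight [14], negative binomial shares of discrete Laplace noise [15], Lipschitz extensions [16], and the signed combinations of Lévy exponents of Pettie and Wang [18]. Our two-round protocol finds heavy items with CountSketch [19] and then measures them. Braverman et al. [20] study this pattern, and the need for a second pass, in non-private streaming.

| Symbol | Meaning |
|---|---|
| $\mathcal X$, $n$ | Domain and number of clients |
| $h$, $z$ | Pooled histogram and dummy histogram |
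| $s$, $L$ | Sketch size and spectral norm |
| $\alpha,\beta,\gamma$ | Additive error, failure probability, relative error |
| $m$, $R$ | Number of frequencies and bound on the number of dummies |

*Table I: Main notation.*

## III. Preliminaries and Background

### A. Histograms and divergences

A dataset over a finite domain $\mathcal X$, with $|\mathcal X|\ge2$, is a histogram $h\in\mathbb Z_{\ge0}^{\mathcal X}$ of size $|h|=\sum_xh(x)$. For a statistic $F$, the largest effect of inserting at most $R$ records is

$$\omega_F(h,R)=\max_{z\in\mathbb Z_{\ge0}^{\mathcal X},\ |z|\le R}|F(h+z)-F(h)|.$$

The KL divergence is $D_{\rm KL}(P_1\|P_2)=\sum_xP_1(x)\ln(P_1(x)/P_2(x))$.

### B. Privacy standards

Two datasets are *adjacent* if they differ by the insertion, deletion or substitution of one record. A random view $V$ is *$(\varepsilon,\delta)$-DP* if $\Pr[V(h)\in E]\le e^\varepsilon\Pr[V(h')\in E]+\delta$ for all adjacent $h,h'$ and all events $E$. We use post-processing, group privacy and adaptive composition [3]. Throughout, $0<\varepsilon\le1$, $0\le\delta\le\frac12$ and $0<\beta,\gamma\le\frac12$.

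### C. Federated computation

There are $n$ clients, with $n$ even for simplicity. Client $c$ holds $h_c$, and $h=\sum_ch_c$. The parties have public and private coins, private channels, and an ideal `SecAgg` primitive that gives the server the modular sum of the clients' messages. There is no other setup. Communication means the upload of one client; public coins are free.

*Threat model.* All parties follow the protocol, but the server may pool its knowledge with half of the clients.

**Definition III.1.** A protocol is *$(\varepsilon,\delta)$-private* if the joint view of the server and any $n/2$ clients is $(\varepsilon,\delta)$-DP in the records of the remaining clients.

### D. Sketches and spectral norm

**Definition III.2.** An *$s$-bit sketch* is a distribution over decision trees with at most $2^s$ leaves. Each internal node asks for the image of $h$ under a homomorphism from $\mathbb Z^{\mathcal X}$ to a finite abelian group. Each leaf is labelled with a real output.

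This covers any number of adaptive `SecAgg` rounds on linear messages of total length $s$, followed by any decoder.

**Definition III.3.** A function $\varphi$ on histograms has *spectral norm at most $L$* if there is a random pair $(\theta,w)\in[-\pi,\pi]^{\mathcal X}\times\mathbb C$ with $|w|\le L$ such that, for all $h$,

$$\varphi(h)=\mathbb E\big[w\,e^{i\langle\theta,h\rangle}\big].$$

Such bounds add under sums and are preserved under averaging.

**Fact III.4.** *The probability that an $s$-bit sketch outputs a value in a given set has spectral norm at most $2^s$.*

*Proof.* In a fixed tree, the vectors reaching a leaf form either the empty set or a coset $h_0+H$ of a subgroup of finite index. The indicator of this coset is the average of $e^{i\langle\theta,h-h_0\rangle}$ over the characters that are trivial on $H$. Sum over leaves and average over trees. ∎

## IV. DP estimator for arbitrary sketches

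*FedPhase in a nutshell.* The public coins select $m$ frequencies $\theta$. The clients aggregate noisy versions of the phases $\langle\theta,h\rangle$. Independent noise multiplies the mean of $e^{i\langle\theta,h\rangle}$ by a known constant, which the server divides out.

### A. Baseline: perturbing every phase

This idea fails if applied directly. A single record may move all $m$ phases by a constant amount. The privacy budget must then be split $m$ ways, and taking more frequencies brings no gain.

Our remedy is to estimate $\mathbb E\varphi(h+z)$ for a small random histogram $z$. If the counts $z(x)$ are independent Poisson variables with means $\lambda_x$, the frequency $\theta$ is multiplied by

$$\chi_\lambda(\theta)=\mathbb E e^{i\langle\theta,z\rangle}=\exp\Big(\sum_x\lambda_x(e^{i\theta_x}-1)\Big).$$

It can therefore be discarded with probability $1-|\chi_\lambda(\theta)|$. The next fact shows that a bounded number of dummies makes *every* symbol nearly irrelevant to the surviving frequencies, however large the domain is.

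**Fact IV.1.** *For every distribution of $\theta$ and every $\mu>0$, there is $\lambda\ge0$ with $\sum_x\lambda_x\le1/\mu$ such that*

$$\mathbb E\big[|\chi_\lambda(\theta)|\,(1-\cos\theta_x)\big]\le\mu\qquad\text{for all }x\in\mathcal X.$$

*Proof.* Over $\lambda\ge0$, minimize

$$Z(\lambda)=\mathbb E\exp\Big(-\sum_x\lambda_x(1-\cos\theta_x)\Big)+\mu\sum_x\lambda_x.$$

This function is continuous and coercive, so a minimizer exists. At the minimizer, $\mu\sum_x\lambda_x\le Z(0)=1$. Each right partial derivative there is nonnegative, and it equals $\mu-\mathbb E[|\chi_\lambda(\theta)|(1-\cos\theta_x)]$. ∎

The dummies are never generated. They only determine which frequencies are discarded.

### B. FedPhase

Let $\varphi$ have spectral norm at most $L$, and let $0<\alpha\le L$. Put $B=2+\ln(2/\delta)$ if $\delta>0$, and $B=2+\ln(2|\mathcal X|/\beta)$ if $\delta=0$. Set

$$m=\Big\lceil18\Big(\frac{41B}{\varepsilon}\Big)^4\frac{L^2}{\alpha^2}\ln\frac8\beta\Big\rceil,\qquad R=3m^2,\qquad q=nm,$$

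$$\eta=\frac{\sqrt{\varepsilon/B}}{q},\qquad\rho=\Big(1+\frac{\sin^2(\pi/q)}{\sinh^2(\eta/2)}\Big)^{-2}.$$

A *noise share* is the difference of two independent negative binomial variables, each with generating function $y\mapsto\big((1-e^{-\eta})/(1-e^{-\eta}y)\big)^{2/n}$.

> **Algorithm 1: FedPhase**
>
> *Public setup*
> 1. Take $\lambda$ from Fact IV.1 with $\mu=2/m^2$.
> 2. Independently for $j=1,\dots,m$, draw $(\theta,w)$. With probability $|\chi_\lambda(\theta)|$, set $\theta^j=\theta$ and $w_j=w\chi_\lambda(\theta)/|\chi_\lambda(\theta)|$. Otherwise set $\theta^j=0$ and $w_j=0$.
> 3. Let $\mathrm{load}(x)=\sum_j|\theta^j_x|/\pi$. If $\delta=0$ and some load exceeds $B$, abort.
>
> *Client side*
>
> 4. For each $j$, client $c$ rounds $q\langle\theta^j,h_c\rangle/(2\pi)$ to the nearest integer, adds a fresh noise share, and submits the result to `SecAgg` modulo $q$.
>
> *Server side*
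>
> 5. From the sums $y_1,\dots,y_m$, output $\hat\varphi=\frac1{m\rho}\sum_jw_je^{2\pi iy_j/q}$.

The proofs of all theorems appear in the appendix.

**Privacy analysis.**

**Theorem IV.2.** *FedPhase is $(\varepsilon,\delta)$-private. If $\delta=0$, this holds for every value of the public coins.*

**Utility analysis.**

**Theorem IV.3.** *There is a random histogram $z$ with $|z|\le R$, whose law does not depend on the data, such that for every $h$,*

$$\Pr\big[\,|\hat\varphi-\mathbb E_z\varphi(h+z)|\le\alpha\,\big]\ge1-\beta.$$

*On this event, $|\hat\varphi-\varphi(h)|\le\alpha+\omega_\varphi(h,R)$.*

To estimate $J$ functions in one round, we run $J$ copies with parameters $\varepsilon/J$, $\delta/J$ and $\beta/J$. This multiplies the communication and $R$ by $\mathrm{poly}(J)$. Applying it to the distribution function of the output of a sketch gives our main result.

**Theorem IV.4.** *Suppose that, on every $h$, an $s$-bit sketch outputs a value in $[F^-(h),F^+(h)]$ with probability at least $2/3$. Then there is a one-round $(\varepsilon,\delta)$-private protocol whose output lies in*

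$$\Big[\min_{|z|\le R}F^-(h+z),\ \max_{|z|\le R}F^+(h+z)\Big]$$

*with probability at least $1-\beta$, where $R=2^{O(s)}\mathrm{poly}(B/\varepsilon,\ln(1/\beta))$. Each client sends $O(R\log n)$ bits.*

In particular, if the sketch estimates $F\ge0$ within $\gamma F+a$, the private protocol estimates it within

$$\gamma F(h)+a+(1+\gamma)\,\omega_F(h,R).$$

**Complexity analysis.** In Algorithm 1, each client sends $m\lceil\log_2(nm)\rceil$ bits. For $\delta>0$, neither $m$ nor $R$ depends on $|\mathcal X|$, $|h|$ or $n$. Finding $\lambda$ is a convex problem in $|\mathcal X|$ variables that involves no private data. We make no claim about its running time.

*Remark 1.* Client-level privacy follows by treating each possible local dataset of bounded size as one symbol. This does not increase the spectral norm. For $\delta>0$ the parameters are unchanged, and $R$ then counts dummy clients.

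### C. Two data holders and nonlinear protocols

Suppose two parties hold $u,v\in\mathcal X^N$, and adjacency means one substitution. A two-party protocol is private if its transcript, which determines the output, is DP in each input. Here neither linearity nor `SecAgg` is needed.

**Theorem IV.5.** *Suppose a public-coin protocol with $s$ bits and any number of rounds outputs a value in $[F^-(u,v),F^+(u,v)]$ with probability at least $2/3$ on every input. Then there is an $\varepsilon$-DP protocol, with one simultaneous message from each party, whose output lies in $[\min F^-(u',v'),\max F^+(u',v')]$ with probability at least $2/3$. Here $u'$ and $v'$ range over inputs within Hamming distance $R=2^{O(s)}\ln(N|\mathcal X|)/\varepsilon^2$ of $u$ and $v$.*

## V. Analysis of the optimal dependence on sketch size

The deterministic bound of [12] might suggest that $R$ can be made polynomial in $s$. It cannot.

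**Theorem V.1.** *Fix an integer $t\ge1$. For every sufficiently large integer $b$, put $s=2bt$ and $K=\lfloor1.1^b\rfloor$. There is a statistic $F$, which changes by at most one per insertion, with the following properties.*

1. *A one-round $s$-bit sketch estimates $F$ within $K/\sqrt t$ with probability at least $3/4$.*
2. *No $(1,2^{-4b})$-private protocol estimates $F$ with error below $K/2$ with probability $2/3$ on all datasets of size $2Kb$, whatever its communication and number of rounds.*

*The same separation holds for two-party protocols.*

Take $t=16C^2$ for a constant integer $C\ge1$, and let $a=K/\sqrt t$ be the error of the sketch. Every private protocol then has error at least $K/2=Ca+2^{\Omega(s)}$. So Theorems IV.4 and IV.5 need their exponential term even if the original error may grow by any constant factor. A trusted aggregator, by contrast, achieves error $O(a)$ by adding Laplace noise to the decoded sketch.

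The function $F/K$ in the proof has spectral norm at most $4^b$. Hence the polynomial dependence of $R$ on $L$ in Theorem IV.3 is also necessary.

## VI. DP estimator of KL divergence

Theorem IV.4 is informative when $s$ is small. For the KL divergence we use Theorem IV.3 directly.

Let $\Pi$ be a public distribution with least probability $\pi_{\min}>0$, and let $N=|h|$ be public. As suggested in [1], we apply Laplace smoothing:

$$M=N+|\mathcal X|,\qquad P(x)=\frac{h(x)+1}{M}.$$

Define

$$\Gamma=\frac{\ln(M/\pi_{\min})}{\gamma\varepsilon},\qquad\Delta(h)=\max_x\frac{\Pi(x)}{h(x)+1}=\frac1M\max_x\frac{\Pi(x)}{P(x)}.$$

One substitution at $h$ changes $D_{\rm KL}(\Pi\|P)$ by $O(\Delta(h))$.

**Theorem VI.1.** *There are $(\varepsilon,0)$-private protocols, with $\mathrm{poly}(\Gamma)\log n$ bits per client, that achieve the following with probability at least $0.9$.*

1. *For $D=D_{\rm KL}(P\|\Pi)$, in one round: $|\hat D-D|\le\gamma D+\mathrm{poly}(\Gamma)/M$.*
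2. *For $D=D_{\rm KL}(\Pi\|P)$, in two rounds: $|\hat D-D|\le\gamma D+\mathrm{poly}(\Gamma)\,\Delta(h)$.*

Thus, when $\Pi/P$ is bounded, divergences as small as $\mathrm{poly}(\Gamma)/N$ are measured with small relative error. The second round cannot be avoided, even without privacy.

**Theorem VI.2.** *For infinitely many $N$ there is a uniform reference on $\Theta(N^{2/5})$ symbols with the following property. In any one-round protocol that estimates $D=D_{\rm KL}(\Pi\|P)$ within $D/4+N^{1/5}\Delta(h)$ with probability $2/3$, some client sends $\Omega(|\mathcal X|)$ bits.*

## VII. Concluding Remarks

A trusted aggregator can be removed from any linear sketch. The price, counted in records, is polynomial in the spectral norm and, in the worst case, exponential in the number of bits. For the KL divergence this gives relative error with polylogarithmic communication.

Our polynomials have large degree, and we have not implemented the protocols. Natural next steps are to reduce these degrees, to compute the dummy distribution efficiently on structured domains, and to tolerate malicious clients.

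## Appendix: Additional Proofs

### A. Proof of Theorem IV.2

*Loads.* On $[-\pi,\pi]$ we have $1-\cos\theta\ge2\theta^2/\pi^2$, and discarded frequencies are zero. Fact IV.1 therefore gives $\mathbb E(\theta^j_x/\pi)^2\le\mu/2=m^{-2}$. So $\mathrm{load}(x)$ is a sum of independent $[0,1]$-valued variables with total mean at most one. Using $e^y\le1+2y$ on $[0,1]$, we get $\mathbb Ee^{\mathrm{load}(x)}\le e^2$, and hence

$$\Pr[\mathrm{load}(x)>B]\le e^{2-B}.\tag{1}$$

*Noise.* The shares of $n/2$ clients sum to a difference of two geometric variables. This is a discrete Laplace variable, with mass proportional to $e^{-\eta|y|}$. After reduction modulo $q$, the mass of the residue $y$ is proportional to $\cosh(\eta(y-q/2))$ for $0\le y\le q$. A unit shift thus changes the logarithm of the mass by at most $\eta\tanh(\eta q/2)\le\eta^2q/2$.

*Privacy loss.* The coalition's view is determined by the public coins, its own inputs and coins, and the sum of the other clients' messages. Suppose one of those clients replaces a record $x$ by $x'$. Insertions and deletions are handled in the same way with only one symbol.

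Fix public coins for which both loads are at most $B$. Including rounding, coordinate $j$ shifts by at most $q(|\theta^j_x|+|\theta^j_{x'}|)/(2\pi)+1$. The total shift is at most $qB+m\le2qB$, so the privacy loss is at most $\eta^2q^2B=\varepsilon$.

If $\delta>0$, the remaining coins have probability at most $\delta$ by (1). If $\delta=0$, they cause an abort that does not depend on the data. ∎

### B. Proof of Theorem IV.3

By (1), an abort has probability at most $\beta/2$. It suffices to show that the algorithm without this check fails with probability at most $\beta/2$.

Let $z^*$ have independent Poisson counts with means $\lambda_x$. By step 2,

$$\mathbb E\big[w_je^{i\langle\theta^j,h\rangle}\big]=\mathbb E\big[w\chi_\lambda(\theta)e^{i\langle\theta,h\rangle}\big]=\mathbb E\varphi(h+z^*).$$

The discrete Laplace characteristic function at $2\pi/q$ is

$$\frac{\cosh\eta-1}{\cosh\eta-\cos(2\pi/q)}=\sqrt\rho\ \ge\ \frac1{1+4\pi^2B/\varepsilon}\ \ge\ \frac{\varepsilon}{41B}.$$

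The total noise in a coordinate is the sum of two independent such variables, so it multiplies the mean by exactly $\rho$. Rounding changes each phase by at most $\pi n/q=\pi/m$. Since $m\ge18L/\alpha$,

$$|\mathbb E\hat\varphi-\mathbb E\varphi(h+z^*)|\le\pi L/m\le\alpha/4.$$

The estimate is an average of $m$ independent terms of modulus at most $L/\rho$. Hoeffding's inequality, applied to the real and imaginary parts with deviation $\alpha/3$, gives

$$\Pr\big[|\hat\varphi-\mathbb E\hat\varphi|>\alpha/2\big]\le4e^{-m\alpha^2\rho^2/(18L^2)}\le\beta/2.$$

Finally, $|z^*|$ is Poisson with mean at most $m^2/2=R/6$, so $\Pr[|z^*|>R]\le(e/6)^R\le2^{-R}$. Let $z=z^*$ if $|z^*|\le R$, and $z=0$ otherwise. Since $|\varphi|\le L$, this changes the expectation by at most $2L\cdot2^{-R}\le\alpha/4$. The three errors sum to at most $\alpha$. ∎

### C. Proof of Theorem IV.4

The following lemma removes any dependence on the range of the output.

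**Lemma A.1.** *Consider a randomized procedure that, for each value of its coins, partitions the inputs into at most $2^s$ leaves with real labels. There are fewer than $J=12\cdot2^s$ fixed thresholds $\tau_j$ with the following property. Let $G_j(h)$ be the probability that the output on $h$ is at most $\tau_j$. Let $I$ be a closed interval, and let $\mathcal H$ be a set of inputs on each of which the output lies in $I$ with probability at least $2/3$. If each $\hat G_j$ is within $1/12$ of some weighted average of $G_j$ over $\mathcal H$, then the least $\tau_j$ with $\hat G_j\ge1/2$ exists and lies in $I$.*

*Proof.* Pad each partition to exactly $2^s$ leaves with empty leaves. Let $\nu$ be the law of the label of a uniformly random leaf under random coins. On any input, the output falls in a set $E$ with probability at most $2^s\nu(E)$.

Let $\tau_j$ be the $(j/J)$-quantile of $\nu$, for $0<j<J$. Each open gap between thresholds, including the two unbounded gaps, has $\nu$-mass at most $1/J$. It therefore has output probability at most $1/12$.

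If $\tau_j<\min I$, then $G_j\le1/3$ on $\mathcal H$, so $\hat G_j<1/2$. Some threshold is at most $\max I$, since otherwise $I$ would lie in one gap. For the largest such threshold, $G_j\ge2/3-1/12$ on $\mathcal H$, so $\hat G_j\ge1/2$. ∎

For a sketch, each $G_j$ has spectral norm at most $2^s$ by Fact III.4. Estimate all of them by Theorem IV.3 with $\alpha=1/12$ and parameters $\varepsilon/J,\delta/J,\beta/J$, and take real parts. Then apply Lemma A.1 with $\mathcal H=\{h+z:|z|\le R\}$ and with $I$ the interval in the theorem. ∎

### D. Proof of Theorem IV.5

By Lemma A.1 and composition, it suffices to estimate one function $G=G_j$ with privacy $\varepsilon'=\varepsilon/J$ and failure probability $\beta=1/(3J)$.

Each leaf of the protocol is a rectangle. Work in $L^2$ of the probability space given by the coins and a uniformly random leaf out of $2^s$. Let $U(u)$ indicate that $u$ is a row of the leaf and the label is at most $\tau_j$. Let $V(v)$ indicate that $v$ is a column of the leaf. These vectors have norm at most one, and

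$$G(u,v)=2^s\langle U(u),V(v)\rangle.$$

*Smoothing.* Put

$$m=\lceil22\cdot24^2\cdot4^s/\beta\rceil,\qquad\mu=\frac{\varepsilon'^2}{2m^2\ln(8mN|\mathcal X|/\beta)}.$$

Write $d$ for Hamming distance. Let $p_u$ be a distribution on inputs that minimizes

$$Z_u(p)=\|\mathbb E_{u'\sim p}U(u')\|^2+\mu\,\mathbb E_{u'\sim p}\,d(u,u'),$$

and set $\tilde U(u)=\mathbb E_{p_u}U$. Comparison with the point mass at $u$ gives $\mathbb E_{p_u}d(u,\cdot)\le1/\mu$.

Expanding the square and using first-order optimality, we have $Z_u(p)\ge Z_u(p_u)+\|\mathbb E_pU-\tilde U(u)\|^2$. Apply this with $p=p_{u'}$, and add the same inequality with $u$ and $u'$ exchanged. Since $|Z_u-Z_{u'}|\le\mu\,d(u,u')$ everywhere, we obtain

$$\|\tilde U(u)-\tilde U(u')\|^2\le\mu\,d(u,u').\tag{2}$$

Define $p_v$ and $\tilde V$ in the same way.

*Protocol.* Publicly draw independent standard Gaussian vectors $g_1,\dots,g_m$ in the finite-dimensional span of all these vectors. The first party computes

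$$S_k(u)=\min_{u'}\Big\{\langle g_k,\tilde U(u')\rangle+\frac{\varepsilon'}m\,d(u,u')\Big\},\qquad k=1,\dots,m,$$

and sends these values with independent Laplace noise of scale one. Each $S_k$ has sensitivity at most $\varepsilon'/m$, so the message is $\varepsilon'$-DP. The second party does the same with $\tilde V$. The estimate is $2^s/m$ times the inner product of the two messages.

*Accuracy.* By (2), a given $u'$ at distance $r\ge1$ beats $u$ in the minimum with probability at most $e^{-\varepsilon'^2r/(2m^2\mu)}$. There are at most $(N|\mathcal X|)^r$ such inputs. So all $2m$ minima are attained at the true inputs, except with probability $2m\sum_{r\ge1}(\beta/(8m))^r\le\beta/2$.

On that event, the estimate equals the one that uses $\langle g_k,\tilde U(u)\rangle$ and $\langle g_k,\tilde V(v)\rangle$ directly. For the latter estimate, the $m$ noisy products are independent. Each has mean $\langle\tilde U(u),\tilde V(v)\rangle$ and second moment at most $3+2+2+4=11$. By Chebyshev's inequality, it is within $1/24$ of $\mathbb E_{p_u\times p_v}G$, except with probability $\beta/2$.

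Take $R=48/\mu$. By Markov's inequality, $p_u\times p_v$ puts mass at most $1/24$ outside the product of the two balls of radius $R$. Moving this mass to $(u,v)$ changes the average of $G$ by at most $1/24$. The hypothesis of Lemma A.1 follows. ∎

### E. Proof of Theorem V.1

*The statistic.* Let $\mathcal X=[K]\times[b]\times\{\mathsf A,\mathsf B\}\times\{0,1\}$ and

$$F(h)=\sum_{k=1}^K\Big(\sum_{l=1}^bh(k,l,\mathsf A,1)\,h(k,l,\mathsf B,1)\bmod2\Big).$$

Each of the $K$ terms, which we call blocks, is determined by $2b$ parities. Sampling $t$ blocks without replacement gives an unbiased estimate with variance at most $K^2/(4t)$. Chebyshev's inequality proves part 1.

*Reduction to two parties.* Give Alice bits $u_{kl}$, encoded as records $(k,l,\mathsf A,u_{kl})$. Give Bob bits $v_{kl}$, encoded as records $(k,l,\mathsf B,v_{kl})$. Each simulates half of the clients, and the server's coins are made public. They announce every message sent to the server or between the halves. For each call to `SecAgg`, they announce their two partial sums.

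The server together with either half can compute this transcript, because the total and one partial sum determine the other. So the transcript is $(1,\delta)$-DP in each party's bits, with $\delta=2^{-4b}$.

*One block.* Fix all blocks but one, and call its inputs $u,v\in\{0,1\}^b$. By the rectangle property, a transcript $\tau$ has probability $f_\tau(u)g_\tau(v)$. For continuous transcripts, read densities and integrals below. Define

$$\tilde f_\tau(u)=\min_{u'}e^{d(u,u')}f_\tau(u')\le f_\tau(u),$$

and define $\tilde g_\tau$ likewise. Group privacy gives

$$\sum_\tau\big(f_\tau(u)-e^{d(u,u')}f_\tau(u')\big)_+\,g_\tau(v)\le be^b\delta.$$

Sum this over $u'$, and argue symmetrically for Bob. For every $u,v$ we get

$$\sum_\tau\big(f_\tau(u)g_\tau(v)-\tilde f_\tau(u)\tilde g_\tau(v)\big)\le2b(2e)^b\delta=O(0.86^b).\tag{3}$$

Flipping one bit changes $\tilde f_\tau$ by a factor of at most $e$. If $\tilde f_\tau$ is nonzero, normalize it to a probability vector $p$. Under $p$, each bit has odds in $[1/e,e]$ given the earlier bits. Induction on the bits gives

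$$\|p\|_2^2\le\Big(\frac{1+e^2}{(1+e)^2}\Big)^b\le0.607^b.$$

The same holds for $\tilde g_\tau$. The matrix $((-1)^{u\cdot v})$ has operator norm $2^{b/2}$, and $0.607\sqrt2<0.86$. For uniform $u,v$ it follows that

$$\big|\mathbb E[(-1)^{u\cdot v}\tilde f_\tau(u)\tilde g_\tau(v)]\big|\le0.86^b\,\mathbb E[\tilde f_\tau(u)\tilde g_\tau(v)].$$

Summing over $\tau$ and using (3),

$$\sum_\tau\big|\mathbb E[(-1)^{u\cdot v}f_\tau(u)g_\tau(v)]\big|=O(0.86^b).$$

The two parities of $u\cdot v$ have probabilities $\frac12\pm2^{-b-1}$. Hence the transcript distributions conditioned on the two parities are at total variation distance $O(0.86^b)$.

*All blocks.* Draw the blocks independently and uniformly, conditioned either on all inner products being even or on all being odd. Then $F=0$ or $F=K$, respectively. Changing one block at a time shows that the two transcript distributions are at distance $O(K\cdot0.86^b)=o(1)$. A protocol as in part 2 would put them at distance at least $1/3$. ∎

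### F. Proof of Theorem VI.1

Write $r_x=(h(x)+1)/(M\Pi(x))$ and $u_x=r_x-1$. We keep $M$ fixed when dummies are inserted, so $u_x$ is an affine function of $h(x)$. Put $U=2/\pi_{\min}$ and $\ell=\ln(2+U)$. We first treat smooth divergences.

**Lemma A.2.** *Let $A\ge1$, and let $g\in C^4[-1,U]$ satisfy $g(0)=g'(0)=0$ and*

$$g(u)\ge\frac{\min(u^2,|u|)}A,\qquad|g^{(j)}(u)|\le\frac A{2+u}\quad(j=2,3,4).$$

*Then a one-round $(\varepsilon,0)$-private protocol estimates $F=\sum_x\Pi(x)g(u_x)$ within $\gamma F+\mathrm{poly}(A,\Gamma)/M$ with probability $0.99$, using $\mathrm{poly}(A,\Gamma)\log n$ bits per client.*

*Proof. Step 1: a representation of bounded spectral norm.* Extend $g''$ to a compactly supported $C^2$ function, using its quadratic Taylor polynomial times a fixed cutoff at each endpoint. The extension and its second derivative have $L^1$ norm $O(A\ell)$. Fourier inversion gives $g''(u)=\int\kappa(\theta)e^{i\theta u}d\theta$ with $|\kappa(\theta)|=O(A\ell)/(1+\theta^2)$.

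Write $\kappa=\sum_{k=0}^3i^k\kappa_k$ with $0\le\kappa_k\le|\kappa|$. Integrating twice,

$$g=\sum_{k=0}^3i^k\psi_k,\qquad\psi_k(u)=\int\frac{1+i\theta u-e^{i\theta u}}{\theta^2}\,\kappa_k(\theta)\,d\theta.$$

Since $|1+iy-e^{iy}|\le\min(y^2/2,2|y|)$, we have $|\psi_k(u)|=O(A\ell^2)\min(u^2,|u|)$ on $[-1,U]$. So $|\psi_k|\le Kg/2$ there, for some $1\le K=O(A^2\ell^2)$.

Each $\kappa_k$ is nonnegative and integrable. By the Lévy–Khintchine theorem, $e^{-t\psi_k}$ is then the characteristic function of a real random variable for every $t>0$. Let $\Psi_k=\sum_x\Pi(x)\psi_k(u_x)$. The function $e^{-t\Psi_k}$ is a product of characteristic functions evaluated at affine functions of the counts, so it has spectral norm at most one.

Consequently $\varphi_t=\sum_ki^k(1-e^{-t\Psi_k})$ has spectral norm at most $8$. We have $\mathrm{Re}\,\Psi_k\ge0$, and $|1-e^{-y}-y|\le|y|^2/2$ whenever $\mathrm{Re}\,y\ge0$. Therefore

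$$|\varphi_t-tF|\le(KtF)^2\qquad\text{whenever all }u_x\le U.\tag{4}$$

*Step 2: finding the scale.* Set $T=\gamma/(100K^2)$ and $\alpha=\gamma T/8$. Use Theorem IV.3 to estimate $\varphi_t$ with accuracy $\alpha$ at all scales $t=2^jt_0\le M$, $j\ge0$, where $t_0=T/(2A\ell)$. Allow total failure probability $0.01$. The number of dummies is $R=\mathrm{poly}(A,\Gamma)$.

Since $|g'|\le A\ell$ and $\sum_x\Pi(x)|u_x|\le2$, we have $t_0F(h)\le T$. Put $\omega=RA\ell/M$, and call a scale *usable* if $t\omega\le\alpha$.

If any scale is usable, then $R\le M$. The dummies then keep all $u_x\le U$ and change $F$ by at most $\omega$. For usable $t$ with $tF(h)\le4T$, inequality (4) gives

$$|\mathrm{Re}\,\hat\varphi_t-tF(h)|\le2\alpha+(5KT)^2=\gamma T/2.$$

Scan the usable scales in increasing order. At the first one with $\mathrm{Re}\,\hat\varphi_t\ge3T/2$, output $\mathrm{Re}\,\hat\varphi_t/t$. If there is none, output $0$.

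Passing a scale implies $tF<2T$, so the condition $tF\le4T$ holds at the next scale. Stopping implies $tF\ge T$, so the error is at most $\gamma F/2$. If the scan never stops, its last scale exceeds $\alpha/(2\omega)$, and so $F\le32\omega/\gamma$. If no scale is usable, then $F\le T/t_0\le8\omega/\gamma$. ∎

In both parts below we write $r=1+u$. It suffices to obtain relative error $O(\gamma)$ and then rescale $\gamma$.

**Part 1.** Here $D=\sum_x\Pi(x)f(u_x)$ with $f=r\ln r-r+1\ge(1-\sqrt r)^2$. Define $g$ by $g(0)=g'(0)=0$ and $g''=1/(r+\gamma^2)$. Then

$$0\le f''-g''=\frac{\gamma^2}{r(r+\gamma^2)}\le\frac\gamma2r^{-3/2}.$$

Integrating twice from $r=1$ gives $0\le f-g\le\gamma(1-\sqrt r)^2\le\gamma f$. In particular $g\ge f/2\ge\min(u^2,|u|)/12$. Lemma A.2 applies with $A=O(\gamma^{-6})$ and proves the claim.

**Part 2.** Here $D=\sum_x\Pi(x)f(u_x)$ with $f=r-1-\ln r$, which is unbounded near $r=0$. We split off the singular part, locate it in the first round, and measure it in the second.

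*Splitting.* For a parameter $\varrho\le1/20$ fixed below, call $x$ *depleted* if $r_x<\varrho$. Let

$$\xi(r)=\sum_{j\ge5}\frac{(1-r/\varrho)_+^j}{j},\qquad g(u)=f(u)-\xi(1+u).$$

Thus $g=f$ for $r\ge\varrho$, and below $\varrho$ it is the quartic Taylor polynomial of $f$ at $r=\varrho$. For $r<\varrho$ we have $g\ge\ln(1/\varrho)-1\ge1$, and everywhere $g\ge\min(u^2,|u|)/4$. So Lemma A.2 applies with $A=O(\varrho^{-4})$. Write

$$D=F+\Xi,\qquad F=\sum_x\Pi(x)g(u_x),\qquad\Xi=\sum_x\Pi(x)\xi(r_x).$$

The depleted symbols have total $\Pi$-mass at most $F$.

We need three properties of $\xi(r_x)$ as a function of the count $h(x)$.

- It lies in $[0,\ln M]$, because $r_x\ge1/M$.
- Each further insertion of $x$ changes it by at most $1/(h(x)+1)$, because $|\xi'(r)|\le1/r$.
- It has spectral norm at most $\ln M$. Indeed, it is a convex sequence that is eventually zero. It is therefore a nonnegative combination of the triangles $(1-h(x)/k)_+$, $k\ge1$, with total weight equal to its value at zero. Each triangle lists the Fourier coefficients of a Fejér kernel, which is a probability density.

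*Parameters.* The protocol makes three calls, each with privacy $\varepsilon/3$ and failure probability $0.01$. Let $R_2$ be the number of dummies in Theorem IV.3 for $L=3200\ln M$ and $\alpha=\gamma$. Put

$$Q=\big\lceil\max(R_2/\gamma,\ 50\gamma^{-2}\ln^2M)\big\rceil,\qquad W=202000\,Q.$$

The *scales* are the numbers $\tau=2^j/M$, $j\ge0$, up to the first that exceeds $\ln M$. For each scale we use $O(\ln M)$ rows of $W$ buckets.

Let $R_1$ be the number of dummies needed to estimate one function of spectral norm one for every bucket, all with accuracy $1/20$. This number does not depend on which functions are used, so we may now set $\varrho=1/(20R_1)$. The quantities $R_1$, $R_2$, $Q$, $W$ and $1/\varrho$ are all $\mathrm{poly}(\Gamma)$.

*Round one.* The first call uses Lemma A.2 to obtain $\hat F$ with $|\hat F-F|\le\gamma F+e_0$, where $1/M\le e_0=\mathrm{poly}(\Gamma)/M$.

For each scale $\tau$, form a public sample $S$. Include each symbol with $M\Pi(x)\ge1/\varrho$ independently with probability $p_x=\min(1,Q\Pi(x)/\tau)$. No other symbol can be depleted. Give $x$ the weight

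$$w_x=\Pi(x)/p_x=\max(\Pi(x),\tau/Q).$$

Independently in each row, hash $S$ uniformly into the $W$ buckets and choose uniform signs $\sigma_x$. The second call estimates $\exp(i\sum_{x\in\text{bucket}}\sigma_xu_x)$ for every bucket. The dummies move each phase by at most $R_1\varrho=1/20$, so every estimate is within $1/10$ of its value at $h$.

The server selects the least scale $\tau\ge2(\hat F+e_0)$, or the largest scale if there is none. Since $F\le D\le\ln M$,

$$F\le\tau\le6F+8e_0.$$

This choice is independent of the samples and hashes, so we condition on it. Let $\mathcal C$ be the set of $x\in S$ whose bucket estimate is at distance at least $1/2$ from $1$ in a majority of the rows.

*Analysis of $\mathcal C$.* Put $v_x=\min(u_x^2,1)\le4g(u_x)$. By Markov's inequality, with probability at least $0.98$,

$$\sum_{x\in S}w_xv_x\le200\tau,\qquad\text{and hence}\qquad\sum_{x\in S}v_x\le200Q.\tag{5}$$

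Assume (5), and fix $x\in S$ and a row. Another symbol with $|u|>1$ shares the bucket of $x$ with probability at most $200Q/W$. By Chebyshev's inequality, the other symbols with $|u|\le1$ shift its phase by more than $1/10$ with probability at most $100\cdot200Q/W$. So, with probability at least $0.9$, the phase is within $1/10$ of $\sigma_xu_x$.

With $O(\ln M)$ rows, this holds in a majority of the rows for every $x\in S$, except with probability $0.01$. In such a row, the bucket estimate is within $1/5$ of $e^{i\sigma_xu_x}$.

A depleted symbol has $0.9\le|u_x|\le1$, so $|e^{iu_x}-1|>0.8$ and it belongs to $\mathcal C$. A symbol with $|u_x|\le1/4$ has $|e^{iu_x}-1|\le1/4$ and does not. Thus $\mathcal C$ contains every sampled depleted symbol, and all its members have $v_x\ge1/16$. By (5),

$$\sum_{x\in\mathcal C}w_x\le3200\tau.$$

*Round two.* The server aborts if the last inequality fails. Otherwise the function

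$$\varphi=\frac1\tau\sum_{x\in\mathcal C}w_x\xi(r_x)$$

has spectral norm at most $3200\ln M$, and the third call estimates it with accuracy $\gamma$. The output is $\hat D=\hat F+\tau\,\mathrm{Re}\,\hat\varphi$. Privacy follows from adaptive composition.

On the events above, $\tau\varphi(h)=\sum_{x\in S}w_x\xi(r_x)$. Over the choice of $S$, the latter sum has mean $\Xi$ and variance at most

$$\frac\tau Q\sum_x\Pi(x)\xi(r_x)^2\le\frac{\tau^2\ln^2M}{Q}.$$

It is therefore within $\gamma\tau$ of $\Xi$ with probability at least $0.98$. The dummies change $\tau\varphi$ by at most

$$R_2\max_x\frac{w_x}{h(x)+1}\le R_2\Delta(h)+\gamma\tau.$$

The failure probabilities sum to at most $0.08$. Outside these events,

$$|\hat D-D|\le\gamma F+e_0+3\gamma\tau+R_2\Delta(h)\le19\gamma D+13e_0+R_2\Delta(h).$$

Since $\Delta(h)\ge1/M$, the claim follows. ∎

### G. Proof of Theorem VI.2

We reduce from the Index problem. Alice holds $k$ bits, Bob holds a position $j$, and Bob must recover bit $j$ from one message with probability $2/3$. This requires $\Omega(k)$ bits, even with public coins [21].

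Let $d$ be a large even integer. Take $\Pi$ uniform on $d^2$ symbols, arranged in $k=d^2/2$ pairs. Put $M=d^5$ and $N=M-d^2$.

Alice acts as one client. According to her bit for a pair, she gives it the smoothed counts $(d,d^2)$ or $(d^2,d)$. Bob simulates all other parties. He adds $(0,\,2d^3-d-d^2)$ to pair $j$, and $(d^3-d,\,d^3-d^2)$ to every other pair. Each pair then has smoothed total $2d^3$, so $|h|=N$.

Outside pair $j$ we have $|u_x|\le1/d$, so these symbols contribute $O(1)$ in total to $d^2D=\sum_x(r_x-1-\ln r_x)$. The second symbol of pair $j$ has $r_x\in[1,2]$ and also contributes $O(1)$. The first has $r_x=d^{-2}$ or $r_x=d^{-1}$, according to Alice's bit. Thus

$$d^2D=2\ln d+O(1)\qquad\text{or}\qquad d^2D=\ln d+O(1).$$

Moreover $\Delta(h)\le d^{-3}$, so $d^2N^{1/5}\Delta(h)\le1$. An accurate estimate therefore satisfies $d^2\hat D\ge1.5\ln d-O(1)$ in the first case and $d^2\hat D\le1.25\ln d+O(1)$ in the second. Bob recovers the bit, so Alice's message has $\Omega(d^2)=\Omega(|\mathcal X|)$ bits. ∎
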